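\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\br{\mathbf{r}}
\def\one{\mathbf{1}}
\def\lbd{\bm{\lambda}}
\def\bxi{\bm{\xi}}
\def\bzeta{\bm{\zeta}}
\def\wh{\widehat{\w}}
\def\lh{\widehat{\lbd}}
\def\Ah{\widehat{A}}
\def\At{\widetilde{A}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\vect}{vec}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{property}{Property}

\title{Optimal Recovery of Sparse Primal and Dual Solutions:\\ A Shifted Random Projection Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
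We study how accurately the sparse solutions of a strongly convex-concave problem can be recovered after its $d\times n$ data matrix has been compressed to $dm$ numbers. Zhang, Yang, Jin and Zhou combined a random projection with $\ell_1$ penalties, bounded the error of one solution at a time, and asked whether a single compressed problem can recover both. We prove that their problem does, and we sharpen their bound. We then shift the projection by one position from each row of the data to the next, which makes the required $m$ additive in the primal and dual sparsities $s_w$ and $s_\lambda$. For unit strong convexity and solutions of norm at most one, the size needed for error $\varepsilon$ falls from $O((s_w\log d+s_w^2s_\lambda\log n)/\varepsilon^2)$ to $O((s_w\log\frac{ed}{s_w}+s_\lambda\log\frac{en}{s_\lambda})/\varepsilon^2)$. Matching lower bounds show that both errors are optimal up to constants among all oblivious linear sketches, and that any method applying the same projection to every row must pay the product $s_ws_\lambda$.
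\end{abstract}

\section{Introduction}
A sparse linear predictor is commonly fitted to examples $(\x_j,y_j)\in\R^d\times\R$, $j\in[n]$, by solving
\begin{equation}\label{eq:erm}
\min_{\w\in\Omega}\ \frac1n\sum_{j=1}^n\ell(y_j\x_j^\top\w)+\gamma\psi(\w),
\end{equation}
with a convex loss $\ell$ and a regularizer $\psi$ such as the elastic net. Dualizing the loss turns (\ref{eq:erm}) into an instance of
\begin{equation}\label{eq:orig}
\max_{\lbd\in\Delta}\min_{\w\in\Omega}\ g(\w)-h(\lbd)-\w^\top A\lbd .
\end{equation}
Here $g=\gamma n\psi$, the function $h$ is the sum of the conjugate losses, and the $j$-th column of $A\in\R^{d\times n}$ is $-y_j\x_j$. Let $(\w_*,\lbd_*)$ be the saddle point. The regularizer makes $\w_*$ sparse. For losses such as the squared hinge, $\lbd_*$ vanishes on every example classified with a large margin, so it is often sparse too. We write $s_w$ and $s_\lambda$ for the two sparsity levels.

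When $A$ is too large to keep in memory, \citet{ZYJZ} replace it by $ARR^\top$, for a random $R\in\R^{n\times m}$, and penalize the $\ell_1$-norms of both variables. Suppose the rows of $A$ have norm at most one, and $g$ and $h$ are $\alpha$- and $\beta$-strongly convex. For $m=\Omega(s_\lambda\log n+\log d)$, their main theorem gives
\begin{equation}\label{eq:old}
\|\wh-\w_*\|_2=O\left(\frac{\|\lbd_*\|_2}{\alpha}\sqrt{\frac{s_w\log d}{m}}+\frac{\|A^\top\w_*\|_2}{\alpha\beta}\sqrt{\frac{s_ws_\lambda\log n}{m}}\right).
\end{equation}
To recover $\lbd_*$ they solve a second problem, and they leave open whether this is necessary. They give no lower bound.

We answer this question and determine the optimal error. The starting point is the factor $\|A^\top\w_*\|_2$ in (\ref{eq:old}), which can be as large as $\sqrt{s_w}\|\w_*\|_2$.
\begin{quote}
Under a common projection, similar rows of $A$ suffer similar errors, and these errors accumulate. Giving each row a different shift of the projection prevents this.
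\end{quote}
With shifted projections available, and with a joint analysis of the two variables, we improve (\ref{eq:old}) to
\begin{equation}\label{eq:new}
\|\wh-\w_*\|_2=O\left(\frac{\|\lbd_*\|_2}{\alpha}\sqrt{\frac{s_w\log\frac{ed}{s_w}}{m}}+\frac{\min\{\|A^\top\w_*\|_2,\|\w_*\|_2\}}{\alpha\beta}\sqrt{\frac{\min\{s_w,\alpha\beta\}\,s_\lambda\log\frac{en}{s_\lambda}}{m}}\right),
\end{equation}
and the same compressed problem recovers $\lbd_*$. We also prove lower bounds that match each term, including the logarithms. Table~\ref{tab} gives the comparison in a normalized setting.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
 & Order of $m\varepsilon^2$ & Recovers & Optimal among\\
\hline
\citet{ZYJZ} & $s_w\log d+s_w^2s_\lambda\log n$ & $\w_*$ & \\
Theorem~\ref{thm:main}, no shift & $s_w\log\frac{ed}{s_w}+s_ws_\lambda\log\frac{en}{s_\lambda}$ & $\w_*$, $\lbd_*$ & all sketches $AR$\\
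Theorem~\ref{thm:main}, shifted & $s_w\log\frac{ed}{s_w}+s_\lambda\log\frac{en}{s_\lambda}$ & $\w_*$, $\lbd_*$ & all linear sketches\\
\hline
\end{tabular}
\caption{Size $m$ of an oblivious sketch that guarantees error $\varepsilon$ when $\alpha=\beta=1$ and $\|\w_*\|_2,\|\lbd_*\|_2\le1$. The last column is made precise in Corollary~\ref{cor:size}.}
\label{tab}
\end{table}

\section{Related Work}
The closest work is that of \citet{ZYJZ}, from which we take the problem (\ref{eq:orig}), its assumptions and the use of two $\ell_1$ penalties. To our knowledge, their bounds have remained the best available for this problem. When the columns of $A$ are bounded they also project from the left. This replaces the pair $(\|A^\top\w_*\|_2,\|\lbd_*\|_2)$ by $(\|\w_*\|_2,\|A\lbd_*\|_2)$, so the accumulation of errors moves to the other variable. The idea of absorbing projection error in an $\ell_1$ penalty appears earlier in \citet{DSRR,YZLJ}.

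Other recovery guarantees concern special cases or different access to the data. \citet{DRP}, \citet{DSRR} and \citet{LP} take $\psi$ to be the squared Euclidean norm and return to the original data to build the primal solution. \citet{YZLJ}, \citet{PW}, \citet{Wang} and \citet{YL} treat least squares, the last three with iterative refinement. A separate line of work measures objective values, including the tight bounds of \citet{Mai} for sparse regression and the analysis of projected linear constraints by \citet{DX}. We read $A$ once, allow general $g$ and $h$, and measure the distance to the solutions.

Several of our tools have precedents. The advantage of distinct projections over a repeated one is known for block diagonal matrices \citep{Park} and in covariance estimation \citep{AKS}. Shift structure and the fast Fourier transform (FFT) are used in circulant embeddings \citep{HV} and in compressed matrix multiplication \citep{Pagh}. The cancellation of the bilinear term in our proof is the classical monotonicity of saddle operators \citep{Rock}. Controlling the largest noise entries to obtain $\log(d/s)$ from an $\ell_1$ penalty follows \citet{BLT}. Our lower bound views a linear sketch as a Gaussian channel, as \citet{PriceW} do, and adds a construction that carries the uncertainty in one variable over to the other.

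\section{Algorithm}
Fix a shift $\tau\in\{0,1\}$ and draw a random matrix $R\in\R^{(n+\tau d)\times m}$ with rows $\br_1,\br_2,\ldots\in\R^m$. We store $R$ and the sketch $\Ah\in\R^{d\times m}$, which together define an approximation $\At\in\R^{d\times n}$ of $A$:
\begin{equation}\label{eq:sketch}
\Ah_{i*}=\sum_{j=1}^nA_{ij}\,\br_{j+\tau i},\qquad \At_{ij}=\langle\Ah_{i*},\br_{j+\tau i}\rangle .
\end{equation}
The output $(\wh,\lh)$ is the saddle point of
\begin{equation}\label{eq:compressed}
\max_{\lbd\in\Delta}\min_{\w\in\Omega}\ g(\w)-h(\lbd)-\w^\top\At\lbd+\gamma_w\|\w\|_1-\gamma_\lambda\|\lbd\|_1 .
\end{equation}
For $\tau=0$ we have $\At=ARR^\top$, and (\ref{eq:compressed}) is exactly the problem of \citet{ZYJZ}. We call the case $\tau=1$ the \emph{shifted projection}.

In both cases $\Ah$ is linear in $A$ and can be computed in one pass, with $O(m)$ operations per nonzero entry. The storage is $O((n+d)m)$. With the shift, $\At$ need not have low rank, but it never has to be formed, because
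\[
[\At\lbd]_i=\sum_{l=1}^m\Ah_{il}\sum_{j=1}^nR_{i+j,l}\lambda_j,\qquad
[\At^\top\w]_j=\sum_{l=1}^m\sum_{i=1}^dR_{i+j,l}\,\Ah_{il}w_i .
\]
Each product consists of $m$ convolutions. A gradient of the bilinear term therefore takes $O((n+d)m\log(n+d))$ time by the FFT, one logarithmic factor more than without the shift.

\section{Main Results}
We state the assumptions, then the upper bounds, and finally the lower bounds.

\subsection{Assumptions}\label{sec:assume}
\paragraph{Assumptions about (\ref{eq:orig})}
\begin{itemize}
\item The sets $\Omega$ and $\Delta$ are nonempty, closed and convex. The functions $g:\Omega\to\R$ and $h:\Delta\to\R$ are lower semicontinuous, and are $\alpha$- and $\beta$-strongly convex in the Euclidean norm. Thus (\ref{eq:orig}) and (\ref{eq:compressed}) have unique saddle points.
\item The rows satisfy $\|A_{i*}\|_2\le1$ for all $i\in[d]$. Nothing is assumed about the columns.
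\end{itemize}
We let $W$, $L$ and $P$ be positive numbers with
\begin{equation}\label{eq:norms}
\|\w_*\|_2\le W,\qquad\|\lbd_*\|_2\le L,\qquad\|A^\top\w_*\|_2\le P .
\end{equation}
The row bound gives $\|A^\top\w\|_2\le\|\w\|_1$. Hence one may take $P\le\sqrt{s_w}\,W$ when $\w_*$ is $s_w$-sparse.

\paragraph{Assumptions about $R$} We use the following tail bound.
\begin{property}\label{prop}
For some constant $c>0$ and all $0<t\le1/2$,
\[
\Pr\left\{|\langle RR^\top-I,M\rangle|>t\|M\|_F\right\}\le4\exp(-mt^2/c).
\]
If $\tau=0$, this is required for every fixed matrix $M$ of rank one. If $\tau=1$, it is required for every fixed $M$.
\end{property}
The rank-one case follows by polarization from the Johnson--Lindenstrauss property assumed by \citet[Lemma 6]{ZYJZ}, with the same $c$. The general case holds whenever $\sqrt mR$ has independent centered entries with variance one and subgaussian norm at most $K$, for example Gaussians or random signs. Indeed, for a vector $\bxi$ with such entries, the Hanson--Wright inequality \citep[Theorem 1.1]{RV} states that
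\[
\Pr\{|\bxi^\top F\bxi-\operatorname{tr}F|>x\}\le2\exp\left(-c_0\min\left\{\frac{x^2}{K^4\|F\|_F^2},\frac{x}{K^2\|F\|_2}\right\}\right)
\]
with an absolute constant $c_0>0$. Apply it to $\bxi=\sqrt m\vect(R)$ and $F=I_m\otimes M/m$, for which $\|F\|_F=\|M\|_F/\sqrt m$ and $\|F\|_2\le\|M\|_F/m$.

\subsection{Theoretical Guarantees}
In this subsection $0<\delta<1$, and
\[
V=P\ \text{ if }\tau=0,\qquad V=W\ \text{ if }\tau=1 .
\]
The better of the two choices of $\tau$ gives $V=\min\{P,W\}$.

\subsubsection{Sparse Solutions}
Suppose $\|\w_*\|_0\le s_w$ and $\|\lbd_*\|_0\le s_\lambda$, where $s_w\in[d]$ and $s_\lambda\in[n]$. The extent to which an error in one variable affects the other is measured by
\[
\kappa=\min\left\{1,\ 60\sqrt{\frac{s_w}{\alpha\beta}}\right\}.
\]

\begin{thm}\label{thm:main}
Choose the parameters of (\ref{eq:compressed}) so that
\begin{gather}
\gamma_w\ge L\sqrt{\frac{8c}{m}\log\frac{4d}{s_w\delta}},\qquad
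\gamma_\lambda\ge V\sqrt{\frac{8c}{m}\log\frac{4n}{s_\lambda\delta}},\label{eq:gamma}\\
\kappa\le\frac{\gamma_w\sqrt{s_w/\alpha}}{\gamma_\lambda\sqrt{s_\lambda/\beta}}\le\frac1\kappa .\label{eq:balance}
\end{gather}
Then the four inequalities
\begin{align*}
\|\wh-\w_*\|_2&\le\frac{4\gamma_w\sqrt{s_w}}{\alpha},&\|\wh-\w_*\|_1&\le\frac{7\gamma_ws_w}{\alpha},\\
\|\lh-\lbd_*\|_2&\le\frac{4\gamma_\lambda\sqrt{s_\lambda}}{\beta},&\|\lh-\lbd_*\|_1&\le\frac{7\gamma_\lambda s_\lambda}{\beta}
\end{align*}
hold together with probability at least $1-5\delta$, provided
\begin{equation}\label{eq:m}
m\ge4c\left(s_\lambda\log\frac{5en}{s_\lambda}+\log\frac{4d}{\delta}\right).
\end{equation}
\end{thm}

The case $\tau=0$ settles the question of \citet{ZYJZ}: one instance of their problem recovers both solutions. If an exactly sparse output is wanted, keep the $s_w$ largest entries of $\wh$. The result is at least as close to $\wh$ as $\w_*$ is, so the $\ell_2$ error at most doubles. The same applies to $\lh$.

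A condition like (\ref{eq:m}) is implicit in the earlier theorem. Its statement asks only for $m\ge4c\log(4/\delta)$, but its covering argument uses the tail bound at $t^2=\frac cm(\log\frac{4d}{\delta}+16s_\lambda\log\frac{9n}{8s_\lambda})$, and that bound is assumed only for $t\le1/2$.

Conditions (\ref{eq:gamma}) and (\ref{eq:balance}) are always compatible. Write
\begin{equation}\label{eq:pq}
p=\gamma_w\sqrt{s_w/\alpha},\qquad q=\gamma_\lambda\sqrt{s_\lambda/\beta},
\end{equation}
and let $p_0,q_0$ be their values when (\ref{eq:gamma}) holds with equality. Since $\kappa\le1$, the choice $p=\max\{p_0,\kappa q_0\}$ and $q=\max\{q_0,\kappa p_0\}$ satisfies both conditions. To state the resulting rates, define
\begin{equation}\label{eq:rates}
\begin{aligned}
\eta_w&=L\sqrt{\frac{s_w\log(ed/s_w)}{m}},&\qquad r_w&=\frac{\eta_w}{\alpha}+\frac{\kappa\,\eta_\lambda}{\sqrt{\alpha\beta}},\\
\eta_\lambda&=V\sqrt{\frac{s_\lambda\log(en/s_\lambda)}{m}},&r_\lambda&=\frac{\eta_\lambda}{\beta}+\frac{\kappa\,\eta_w}{\sqrt{\alpha\beta}} .
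\end{aligned}
\end{equation}

\begin{cor}\label{cor:rate}
Treat $c$ and $\delta$ as constants and assume (\ref{eq:m}). For the parameters just described, with probability at least $1-5\delta$,
\[
\|\wh-\w_*\|_2=O(r_w)\quad\text{and}\quad\|\lh-\lbd_*\|_2=O(r_\lambda).
\]
\end{cor}

With $V=\min\{P,W\}$, the first bound is (\ref{eq:new}). It is never of larger order than (\ref{eq:old}). Apart from the smaller logarithms, its second term gains a factor $\max\{1,\sqrt{s_w/(\alpha\beta)}\}$ from the joint analysis and a factor $\max\{1,P/W\}$, which can reach $\sqrt{s_w}$, from the shift.

\subsubsection{Approximately Sparse Solutions}
Let $\tail_s(\x)$ be the $\ell_1$-norm of $\x$ after its $s$ largest entries in magnitude are removed. The next result applies to arbitrary saddle points, and it needs neither (\ref{eq:balance}) nor (\ref{eq:m}).

\begin{thm}\label{thm:approx}
Let $m\ge4c\log(4nd/\delta)$. With probability at least $1-4\delta$, simultaneously for all $s_w\in[d]$, $s_\lambda\in[n]$, all bounds satisfying (\ref{eq:norms}) and all parameters satisfying (\ref{eq:gamma}),
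\[
\alpha\|\wh-\w_*\|_2^2+\beta\|\lh-\lbd_*\|_2^2\le\frac{7\gamma_w^2s_w}{\alpha}+\frac{7\gamma_\lambda^2s_\lambda}{\beta}+4\gamma_w\tail_{s_w}(\w_*)+4\gamma_\lambda\tail_{s_\lambda}(\lbd_*).
\]
\end{thm}

The corresponding results of \citet{ZYJZ} require either a sparse pair that is nearly stationary, or smooth $g$ and $h$ with interior solutions. Parameters that satisfy (\ref{eq:gamma}) for $s_w=s_\lambda=1$ satisfy it for all sparsity levels, so Theorem~\ref{thm:approx} can be used without knowing them.

\subsection{Lower Bounds}
Fix $d,n,\alpha,\beta,s_w,s_\lambda,W,L,P$ with $2\le s_w\le d$, $2\le s_\lambda\le n$ and $P\le\sqrt{s_w}\,W$. Call an instance of (\ref{eq:orig}) \emph{admissible} if it satisfies the assumptions of Section~\ref{sec:assume}, the bounds (\ref{eq:norms}), $\|\w_*\|_0\le s_w$ and $\|\lbd_*\|_0\le s_\lambda$.

A \emph{linear sketching method} draws a random linear map $\mathcal S:\R^{d\times n}\to\R^{dm}$. Its distribution may depend on the parameters above, but not on the instance. The output $(\wh,\lh)$ is any possibly randomized function of $\mathcal S$, $\mathcal S(A)$, $g$, $h$, $\Omega$ and $\Delta$, with no limit on computation. A \emph{common projection method} is one in which $\mathcal S(A)=AR$, for an arbitrarily distributed $R\in\R^{n\times m}$.

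\begin{thm}\label{thm:lower}
There is an absolute constant $c_1\in(0,1)$ with the following property. Define $r_w$ and $r_\lambda$ by (\ref{eq:rates}), with $V=\min\{P,W\}$ for linear sketching methods and $V=P$ for common projection methods. Suppose
\begin{equation}\label{eq:regime}
s_\lambda\log\frac{en}{s_\lambda}+\log d\le m\le c_1n,\qquad r_w\le\frac{P}{\sqrt{s_w}},\qquad r_\lambda\le L .
\end{equation}
Then every method of the given type has an admissible instance on which $\|\wh-\w_*\|_2\ge c_1r_w$ with probability at least $1/3$. It also has one on which $\|\lh-\lbd_*\|_2\ge c_1r_\lambda$ with probability at least $1/3$.
\end{thm}

Both rates of Corollary~\ref{cor:rate} are therefore optimal in the range (\ref{eq:regime}). If $A^\top\w_*$ is not separately constrained, so that $P=\sqrt{s_w}\,W$, the last two conditions read $r_w\le W$ and $r_\lambda\le L$. They then say only that the rates are no worse than the guarantees obtained by returning zero.

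\begin{cor}\label{cor:size}
Let $\alpha=\beta=W=L=1$ and $P=\sqrt{s_w}$. Put
\[
Q=s_w\log\frac{ed}{s_w}+V^2s_\lambda\log\frac{en}{s_\lambda},
\]
where $V^2=1$ for linear sketching methods and $V^2=s_w$ for common projection methods. Suppose $\varepsilon$ is below an absolute constant and $Q/\varepsilon^2\le n$. Then the smallest $m$ that allows $\ell_2$ error at most $\varepsilon$ with probability $3/4$ on every admissible instance is $\Theta(Q/\varepsilon^2)$. This holds whether the target is $\w_*$, $\lbd_*$ or both.
\end{cor}

Indeed, here $\sqrt{Q/m}\le r_w=r_\lambda\le\sqrt{2Q/m}$, so Corollary~\ref{cor:rate} gives sufficiency. For necessity, apply Theorem~\ref{thm:lower} with $m=\lfloor c_1^2Q/(2\varepsilon^2)\rfloor$. For small $\varepsilon$ this lies between $2Q$ and $c_1n$, so (\ref{eq:regime}) holds, and $c_1\sqrt{Q/m}>\varepsilon$. Smaller sketches can be padded with zeros.

\section{Analysis}
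This section proves the three theorems. Two lemmas used for the lower bound are proved in the appendix.

\paragraph{Notations} Put $E=\At-A$, $\bu=\wh-\w_*$ and $\bv=\lh-\lbd_*$. Along with $p$ and $q$ from (\ref{eq:pq}), we use
\[
a=\sqrt\alpha\|\bu\|_2,\quad a_1=\sqrt{\frac{\alpha}{s_w}}\|\bu\|_1,\quad
b=\sqrt\beta\|\bv\|_2,\quad b_1=\sqrt{\frac{\beta}{s_\lambda}}\|\bv\|_1,\quad X=\bu^\top\At\bv .
\]
Let $\|\bxi\|_{(s)}$ be the $\ell_2$-norm of the $s$ largest entries of $\bxi$ in magnitude. Every other entry has magnitude at most $\|\bxi\|_{(s)}/\sqrt s$, and so
\begin{equation}\label{eq:holder}
|\langle\bxi,\x\rangle|\le\|\bxi\|_{(s)}\left(\|\x\|_2+\frac{\|\x\|_1}{\sqrt s}\right)\quad\text{for all }\x .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
The first lemma is deterministic. The term $X$, which involves both errors, enters its two inequalities with opposite signs.

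\begin{lem}\label{lem:basic}
If $\gamma_w\sqrt{s_w}\ge2\|E\lbd_*\|_{(s_w)}$ and $\gamma_\lambda\sqrt{s_\lambda}\ge2\|E^\top\w_*\|_{(s_\lambda)}$, then
\begin{align}
a^2+\tfrac12pa_1&\le\tfrac52pa+X+2\gamma_w\tail_{s_w}(\w_*),\label{eq:primal}\\
b^2+\tfrac12qb_1&\le\tfrac52qb-X+2\gamma_\lambda\tail_{s_\lambda}(\lbd_*).\label{eq:dual}
\end{align}
\end{lem}

The second lemma shows that (\ref{eq:gamma}) implies the hypothesis of the first. Write $V_*=\|A^\top\w_*\|_2$ if $\tau=0$ and $V_*=\|\w_*\|_2$ if $\tau=1$, so that $V_*\le V$.

\begin{lem}\label{lem:noise}
Let $m\ge4c\log(4nd/\delta)$. With probability at least $1-4\delta$, for all $s\in[d]$ and $k\in[n]$,
\[
\|E\lbd_*\|_{(s)}\le\|\lbd_*\|_2\sqrt{\frac{2cs}{m}\log\frac{4d}{s\delta}},\qquad
\|E^\top\w_*\|_{(k)}\le V_*\sqrt{\frac{2ck}{m}\log\frac{4n}{k\delta}} .
\]
\end{lem}

The third lemma bounds $X$. Let $\rho=\sqrt{s_w/(\alpha\beta)}$.

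\begin{lem}\label{lem:cross}
Under (\ref{eq:m}), with probability at least $1-\delta$ we have $|X|\le\rho\,a_1(2b+b_1)$.
\end{lem}

Condition (\ref{eq:m}) implies $m\ge4c\log(4nd/\delta)$, so the conclusions of all three lemmas hold with probability at least $1-5\delta$. The tails vanish by sparsity. Adding (\ref{eq:primal}) and (\ref{eq:dual}) gives
\[
a^2+b^2+\tfrac12(pa_1+qb_1)\le\tfrac52(pa+qb).
\]
By the Cauchy--Schwarz inequality, and by $\frac52xy-y^2\le\frac{25}{16}x^2$,
\begin{equation}\label{eq:joint}
\begin{split}
\sqrt{a^2+b^2}&\le\tfrac52\sqrt{p^2+q^2}\le4\max\{p,q\},\\
pa_1+qb_1&\le\tfrac{25}8(p^2+q^2)\le7\max\{p,q\}^2 .
\end{split}
\end{equation}
The theorem asserts that $a\le4p$, $a_1\le7p$, $b\le4q$ and $b_1\le7q$. If $p=q$, this follows from (\ref{eq:joint}). Otherwise (\ref{eq:balance}) forces $\kappa<1$, so $\kappa=60\rho$. In that case (\ref{eq:joint}) controls the variable with the larger parameter, and we substitute the result into the inequality for the other variable.

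\paragraph{The case $p<q$} We have $b\le4q$ and $b_1\le7q$ by (\ref{eq:joint}), and $\rho q\le p/60$ by (\ref{eq:balance}). Lemma~\ref{lem:cross} gives $|X|\le15\rho qa_1\le pa_1/4$. Then (\ref{eq:primal}) yields
\[
a^2+\tfrac14pa_1\le\tfrac52pa,
\]
and hence $a\le\frac52p$ and $a_1\le\frac{25}4p$.

\paragraph{The case $p>q$} We have $a\le4p$ and $a_1\le7p$ by (\ref{eq:joint}), and $\rho p\le q/60$ by (\ref{eq:balance}). Lemma~\ref{lem:cross} gives $|X|\le7\rho p(2b+b_1)\le q(2b+b_1)/8$. Then (\ref{eq:dual}) yields
\[
b^2+\tfrac38qb_1\le\tfrac{11}4qb,
\]
and hence $b\le\frac{11}4q$ and $b_1\le\frac{121}{24}q$. This completes the proof.

\subsection{Proof of Lemma~\ref{lem:basic}}
If $\x_0$ minimizes an $\alpha$-strongly convex function $f$ over a convex set, then $f(\x)-f(\x_0)\ge\frac\alpha2\|\x-\x_0\|_2^2$ on that set. Over $\Omega$, the point $\w_*$ minimizes $g(\w)-\w^\top A\lbd_*$, and $\wh$ minimizes $g(\w)-\w^\top\At\lh+\gamma_w\|\w\|_1$. Therefore
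\begin{align*}
\tfrac12a^2&\le g(\wh)-g(\w_*)-\bu^\top A\lbd_*,\\
\tfrac12a^2&\le g(\w_*)-g(\wh)+\bu^\top\At\lh+\gamma_w(\|\w_*\|_1-\|\wh\|_1).
\end{align*}
Since $\At\lh-A\lbd_*=\At\bv+E\lbd_*$, the sum of these inequalities is
\begin{equation}\label{eq:sum}
a^2\le X+\bu^\top E\lbd_*+\gamma_w(\|\w_*\|_1-\|\wh\|_1).
\end{equation}
By (\ref{eq:holder}) and the hypothesis, $|\bu^\top E\lbd_*|\le\frac12p(a+a_1)$. Let $D$ index the $s_w$ largest entries of $\w_*$ in magnitude. The triangle inequality, applied on $D$ and on its complement, gives
\[
\|\w_*\|_1-\|\wh\|_1\le\|\bu_D\|_1-\|\bu_{D^c}\|_1+2\tail_{s_w}(\w_*)\le2\sqrt{s_w}\|\bu\|_2-\|\bu\|_1+2\tail_{s_w}(\w_*).
\]
The last term of (\ref{eq:sum}) is thus at most $2pa-pa_1+2\gamma_w\tail_{s_w}(\w_*)$, which proves (\ref{eq:primal}).

Over $\Delta$, the point $\lbd_*$ minimizes $h(\lbd)+\w_*^\top A\lbd$, and $\lh$ minimizes $h(\lbd)+\wh^\top\At\lbd+\gamma_\lambda\|\lbd\|_1$. Adding the two growth inequalities as before,
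\[
b^2\le(\w_*^\top A-\wh^\top\At)\bv+\gamma_\lambda(\|\lbd_*\|_1-\|\lh\|_1)=-X-\w_*^\top E\bv+\gamma_\lambda(\|\lbd_*\|_1-\|\lh\|_1).
\]
The same two estimates now give (\ref{eq:dual}).

\subsection{Proof of Lemma~\ref{lem:noise}}
We begin with a bound on single coordinates. This is the only step in which the shift matters.

\begin{lem}\label{lem:coord}
For fixed $\z\in\R^n$, $i\in[d]$, $j\in[n]$ and $0<t\le1/2$,
\[
\Pr\{|[E\z]_i|>t\|\z\|_2\}\le4e^{-mt^2/c},\qquad\Pr\{|[E^\top\w_*]_j|>tV_*\}\le4e^{-mt^2/c}.
\]
\end{lem}

Let $\bxi\in\R^N$ be either $E\lbd_*/\|\lbd_*\|_2$, with $N=d$, or $E^\top\w_*/V_*$, with $N=n$. If a denominator is zero, then so is the numerator, and there is nothing to prove. We make no assumption about the dependence between the entries of $\bxi$.

By Lemma~\ref{lem:coord} and a union bound, $\|\bxi\|_\infty\le1/2$ except with probability $4Ne^{-m/(4c)}\le\delta$. Let $\bar\xi_i$ equal $\xi_i$ if $|\xi_i|\le1/2$, and zero otherwise. Then $\Pr\{|\bar\xi_i|>t\}\le4e^{-mt^2/c}$ for every $t>0$, so
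\[
\E\exp\left(\frac{m\bar\xi_i^2}{2c}\right)\le\int_0^\infty\min\{1,4y^{-2}\}\,dy=4 .
\]
By Markov's inequality, $\sum_i\exp(m\bar\xi_i^2/(2c))\le4N/\delta$ except with probability $\delta$. When both events occur, Jensen's inequality over the $s$ largest entries shows that
\[
s\exp\left(\frac{m\|\bxi\|_{(s)}^2}{2cs}\right)\le\frac{4N}{\delta}\qquad\text{for all }s\in[N].
\]
Taking logarithms gives the stated bound. Each of the two choices of $\bxi$ fails with probability at most $2\delta$.

\subsection{Proof of Lemma~\ref{lem:cross}}
For each support of size $s_\lambda$, take a $1/2$-net of the unit sphere on that support, with at most $5^{s_\lambda}$ points. The union $\mathcal N$ of these nets has at most $(5en/s_\lambda)^{s_\lambda}$ points, and $\|\x\|_{(s_\lambda)}\le2\max_{\z\in\mathcal N}|\langle\x,\z\rangle|$ for all $\x\in\R^n$. Apply Lemma~\ref{lem:coord} with $t=1/2$ to every $i\in[d]$ and $\z\in\mathcal N$. We obtain $\max_i\|E_{i*}\|_{(s_\lambda)}\le1$, except with probability $4d|\mathcal N|e^{-m/(4c)}\le\delta$. On this event, the row bound on $A$ and (\ref{eq:holder}) give
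\[
|X|\le\|\bu\|_1\left(\|A\bv\|_\infty+\|E\bv\|_\infty\right)\le\|\bu\|_1\left(2\|\bv\|_2+\frac{\|\bv\|_1}{\sqrt{s_\lambda}}\right)=\rho\,a_1(2b+b_1).
\]

\subsection{Proof of Lemma~\ref{lem:coord}}
Let $S_i:\R^n\to\R^{n+\tau d}$ be the isometry that maps each basis vector $\e_j$ to $\e_{j+\tau i}$. By (\ref{eq:sketch}),
\[
[E\z]_i=(S_iA_{i*}^\top)^\top(RR^\top-I)S_i\z=\left\langle RR^\top-I,\ (S_iA_{i*}^\top)(S_i\z)^\top\right\rangle .
\]
The last matrix has rank at most one and Frobenius norm at most $\|\z\|_2$, so Property~\ref{prop} gives the first claim. The same identity shows that
\[
[E^\top\w_*]_j=\langle RR^\top-I,M\rangle,\qquad M=\sum_{i=1}^d[\w_*]_i\,(S_iA_{i*}^\top)\,\e_{j+\tau i}^\top .
\]
If $\tau=0$, then $M=(A^\top\w_*)\e_j^\top$ has rank at most one and $\|M\|_F=\|A^\top\w_*\|_2$. If $\tau=1$, the summands occupy distinct columns, and so
\[
\|M\|_F^2=\sum_{i=1}^d[\w_*]_i^2\|A_{i*}\|_2^2\le\|\w_*\|_2^2 .
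\]
In both cases Property~\ref{prop} applies with $\|M\|_F\le V_*$.

\subsection{Proof of Theorem~\ref{thm:approx}}
The event in Lemma~\ref{lem:noise} does not depend on the sparsity levels, the bounds (\ref{eq:norms}) or the penalties. On it, Lemma~\ref{lem:basic} applies to every choice satisfying (\ref{eq:gamma}). Add (\ref{eq:primal}) and (\ref{eq:dual}), drop the terms in $a_1$ and $b_1$, and use
\[
\tfrac52(pa+qb)\le\tfrac12(a^2+b^2)+\tfrac{25}8(p^2+q^2).
\]
This gives the claim with $25/4$ in place of $7$.

\subsection{Proof of Theorem~\ref{thm:lower}}
We hide one sparse vector from a known list inside a Gaussian matrix. Each vector in the list carries a sign, and the domains are chosen so that both $\w_*$ and $\lbd_*$ reveal the sign of the hidden vector. The first lemma says that this sign cannot be predicted from a weak observation.

\begin{lem}\label{lem:label}
Let $1\le k\le\nu$ be integers and $H=k\log(e\nu/k)$. There are $N\le2e^H$ and a random list $(\z_l,\phi_l)_{l\in[N]}$, consisting of unit vectors $\z_l\in\{0,\pm k^{-1/2}\}^\nu$ and signs $\phi_l\in\{\pm1\}$, such that the following hold for an independent uniform index $J\in[N]$.
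\begin{enumerate}
\item[(i)] $\E\,\z_J\z_J^\top=I/\nu$.
\item[(ii)] With probability at least $0.99$, $\langle\z_J,\z_l\rangle\le1/2$ for all $l\ne J$.
\item[(iii)] Let $Y=T_\iota\z_J+\bxi$, where $T_1,T_2,\ldots$ are fixed matrices, $\iota$ is a random index and $\bxi$ is a standard Gaussian vector. Suppose that $\iota$, $\bxi$, $J$ and the list are independent, and that $\E\|T_\iota\z_J\|_2^2\le10^{-5}H$. Then any function of $Y$, $\iota$ and the list equals $\phi_J$ with probability at most $0.6$.
\end{enumerate}
\end{lem}

Let $s_0=\lfloor s_w/2\rfloor$, $d'=d-s_0$, $n'=n-1$ and $\sigma=\min\{\sqrt{s_0},\sqrt{\alpha\beta}\}$. Then $s_w/3\le s_0\le d'$, $d'\ge d/2$, $n'\ge n/2$, and
\begin{equation}\label{eq:sigma}
\frac{\kappa}{104}\le\frac{\sigma}{\sqrt{\alpha\beta}}\le\kappa .
\end{equation}
All our instances have $g=\frac\alpha2\|\cdot\|_2^2$, $h=\frac\beta2\|\cdot\|_2^2$ and
\[
A=\begin{pmatrix}B&0\\0&\sigma\one/\sqrt{s_0}\end{pmatrix},\qquad B\in\R^{d'\times n'},
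\]
where $\one$ denotes an all-ones column. The domain $\Omega$ will consist of vectors $\w=(\x,t\one/\sqrt{s_0})$, which we identify isometrically with pairs $(\x,t)\in\R^{d'}\times\R$. Writing $\lbd=(\y,\theta)\in\R^{n'}\times\R$, we have $\w^\top A\lbd=\x^\top B\y+\sigma t\theta$. The second lemma locates the saddle point for two kinds of domains.

\begin{lem}\label{lem:vertex}
Let $\mu>0$, let $\z_1,\ldots,\z_N$ be unit vectors with signs $\phi_1,\ldots,\phi_N$, and let $J\in[N]$.
\begin{enumerate}
\item[(a)] Take $\Omega=\{\x_0\}\times\R$ and $\Delta=\conv\{\frac\mu\beta(\z_l,\phi_l):l\in[N]\}$. If $\langle-B^\top\x_0,\z_J-\z_l\rangle\ge6\mu$ for all $l\ne J$, the saddle point has
\[
(\y_*,\theta_*)=\frac\mu\beta(\z_J,\phi_J),\qquad t_*=\frac{\sigma\mu}{\alpha\beta}\phi_J .
\]
\item[(b)] Take $\Delta=\{\y_0\}\times\R$ and $\Omega=\conv\{\frac\mu\alpha(\z_l,\phi_l):l\in[N]\}$. If $\langle B\y_0,\z_J-\z_l\rangle\ge6\mu$ for all $l\ne J$, the saddle point has
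\[
(\x_*,t_*)=\frac\mu\alpha(\z_J,\phi_J),\qquad\theta_*=-\frac{\sigma\mu}{\alpha\beta}\phi_J .
\]
\end{enumerate}
\end{lem}

\paragraph{The random instances} Let $G\in\R^{d'\times n'}$ have independent centered Gaussian entries of variance $1/(16n)$. We define three families. Each uses Lemma~\ref{lem:label} with the indicated $(k,\nu)$, and the amplitude $\omega=\sqrt{10^{-7}H/m}$. All random choices are independent.
\begin{itemize}
\item[F1.] Take $(k,\nu)=(s_\lambda-1,n')$, a uniform $\iota\in[d']$, and the domains (a), with
\[
B=G+\omega\e_\iota\z_J^\top,\qquad\x_0=-\frac V2\e_\iota,\qquad\mu=\frac{V\omega}{48},\qquad\bzeta=G^\top\e_\iota .
\]
\item[F2.] Take $(k,\nu)=(s_\lambda-1,n')$, $\iota=1$, and the domains (a), with
\[
B=\one(\bzeta+\omega\z_J)^\top,\qquad\x_0=-\frac{V}{2s_0}\sum_{i=1}^{s_0}\e_i,\qquad\mu=\frac{V\omega}{48},\qquad\bzeta=G^\top\e_1 .
\]
\item[F3.] Take $(k,\nu)=(s_0,d')$, a uniform $\iota\in[n']$, and the domains (b), with
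\[
B=G+\omega\z_J\e_\iota^\top,\qquad\y_0=\frac L2\e_\iota,\qquad\mu=\frac{L\omega}{48},\qquad\bzeta=G\e_\iota .
\]
\end{itemize}
Against a general linear sketch we use F1, with $V=\min\{P,W\}$, and F3. Against a common projection we use F2, with $V=P$, and F3.

In F1 and F2, $H$ lies between $\frac12s_\lambda\log\frac{en}{s_\lambda}$ and $s_\lambda\log\frac{en}{s_\lambda}$. Thus $\mu=\Theta(\eta_\lambda)$ and $\mu\le\eta_\lambda/2$. In F3, $H$ lies between $\frac13s_w\log\frac{ed}{s_w}$ and $s_w\log\frac{ed}{s_w}$. Thus $\mu=\Theta(\eta_w)$ and $\mu\le\eta_w/2$.

\paragraph{Locating the solutions} Let $\mathcal G$ be the event that the inequalities in Lemma~\ref{lem:label}(ii) hold, every row of $G$ has norm at most $1/2$, and $|\langle\bzeta,\z_l\rangle|\le\omega/8$ for all $l$. By Gaussian concentration, the second and third requirements fail with probabilities at most
\[
de^{-n/2}\le e^{m-n/2}\qquad\text{and}\qquad2Ne^{-n\omega^2/8}\le4\exp\left(H-\frac{10^{-7}n}{8m}H\right).
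\]
Since $H\ge1$ and $1\le m\le c_1n$, both are at most $0.01$ for small enough $c_1$. Hence $\Pr(\mathcal G)\ge0.97$.

On $\mathcal G$ we have $\langle\bzeta+\omega\z_J,\z_J-\z_l\rangle\ge\omega/2-\omega/4=\omega/4$ for $l\ne J$. Moreover, $-B^\top\x_0=\frac V2(\bzeta+\omega\z_J)$ in F1 and F2, while $B\y_0=\frac L2(\bzeta+\omega\z_J)$ in F3. So Lemma~\ref{lem:vertex} applies. The magnitudes $|t_*|$ and $|\theta_*|$ it gives are deterministic, and by (\ref{eq:sigma}),
\begin{equation}\label{eq:sizes}
\begin{aligned}
\text{F1, F2:}&&|t_*|&=\Theta\left(\frac{\kappa\eta_\lambda}{\sqrt{\alpha\beta}}\right),&\quad|\theta_*|&=\Theta\left(\frac{\eta_\lambda}{\beta}\right);\\
\text{F3:}&&|t_*|&=\Theta\left(\frac{\eta_w}{\alpha}\right),&|\theta_*|&=\Theta\left(\frac{\kappa\eta_w}{\sqrt{\alpha\beta}}\right).
\end{aligned}
\end{equation}
In every family, (\ref{eq:regime}) also gives $|t_*|\le r_w/2\le P/(2\sqrt{s_w})\le W/2$ and $|\theta_*|\le r_\lambda/2\le L/2$.

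\paragraph{Checking admissibility} We continue to assume $\mathcal G$. The last $s_0$ rows of $A$ have norm $\sigma/\sqrt{s_0}\le1$. The rows of $B$ have norm at most $1/2+\omega$ in F1 and F2, and at most $1/2+\omega/\sqrt{s_0}$ in F3. These are at most one, because (\ref{eq:regime}) gives $H\le m$ in the first case and $H/s_0\le\log(ed)\le m$ in the second.

In F1 and F2, the supports of $\w_*$ and $\lbd_*$ have sizes at most $2s_0\le s_w$ and $s_\lambda$. We have $\|\x_0\|_1\le P/2$ and $\|\x_0\|_2^2\le3W^2/4$, where for F2 we use $P^2\le s_wW^2\le3s_0W^2$. Hence
\[
\|\w_*\|_2^2\le\tfrac34W^2+t_*^2\le W^2,\qquad\|A^\top\w_*\|_2\le\|\w_*\|_1\le\tfrac P2+\sqrt{s_0}|t_*|\le P,
\]
and $\|\lbd_*\|_2=\sqrt2|\theta_*|\le L$.

In F3, the supports have sizes $2s_0\le s_w$ and $2\le s_\lambda$. We have $\|\w_*\|_2=\sqrt2|t_*|\le P/\sqrt{s_w}\le W$, which also gives $\|A^\top\w_*\|_2\le P$. Finally, $\|\lbd_*\|_2^2=L^2/4+\theta_*^2\le L^2$. So every instance in $\mathcal G$ is admissible.

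\paragraph{Bounding the information} Condition on $\mathcal S$ and on the internal randomness of the method. The domains are determined by $\iota$ and the list, and the entries of $A$ outside $B$ are fixed.

In F1 and F3, $\mathcal S(A)$ is a function of $Y=4\sqrt n\,U\vect(B)$, for a fixed matrix $U$ with at most $dm$ orthonormal rows. This $Y$ has the form $T_\iota\z_J+\bxi$ with $\bxi$ standard Gaussian. By Lemma~\ref{lem:label}(i), the second moment matrix of $\vect(\e_\iota\z_J^\top)$ in F1, and of $\vect(\z_J\e_\iota^\top)$ in F3, is $I/(d'n')$. Therefore
\[
\E\|T_\iota\z_J\|_2^2\le16n\omega^2\frac{dm}{d'n'}\le64\omega^2m\le10^{-5}H .
\]
In F2 all rows of $B$ are equal. Hence $AR$ is a function of $Y=4\sqrt n\,U(\bzeta+\omega\z_J)$, where $U$ has at most $m$ orthonormal rows, and the corresponding expectation is at most $16n\omega^2m/n'\le10^{-5}H$. In each family, Lemma~\ref{lem:label}(iii) shows that no function of the output equals $\phi_J$ with probability above $0.6$.

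\paragraph{Completing the proof} On $\mathcal G$, if $\|\wh-\w_*\|_2<|t_*|$, then the sum of the last $s_0$ entries of $\wh$ has sign $\phi_J$. It follows that
\[
\Pr\left\{\mathcal G\text{ and }\|\wh-\w_*\|_2\ge|t_*|\right\}\ge0.97-0.6>1/3 .
\]
The instance is independent of the randomness of the method. By averaging, some admissible instance has $\|\wh-\w_*\|_2\ge|t_*|$ with probability at least $1/3$. Using the sign of the last entry of $\lh$ gives the same conclusion for $\|\lh-\lbd_*\|_2\ge|\theta_*|$. By (\ref{eq:sizes}), each of the two summands of $r_w$, and each of those of $r_\lambda$, is attained up to an absolute constant by one of the families. Choose the family that gives the larger summand, and decrease $c_1$ if necessary.

\section{Conclusion and Future Work}
One compressed problem is enough to recover both sparse solutions of (\ref{eq:orig}). With suitable penalties, the method of \citet{ZYJZ} is optimal among those that use a common projection. Allowing a shift from row to row removes the product of the sparsity levels and attains the optimal error among all oblivious linear sketches.

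Our lower bounds concern the whole class (\ref{eq:orig}) and use non-separable domains. They leave room for better rates with a particular loss and regularizer in (\ref{eq:erm}), or with sketches that adapt to the instance. It also remains to decide whether the logarithmic cost of the FFT can be avoided, and to test the shifted projection experimentally.

\begin{thebibliography}{99}
\bibitem[Azizyan et~al.(2018)]{AKS} M.~Azizyan, A.~Krishnamurthy, and A.~Singh. Extreme compressive sampling for covariance estimation. \emph{IEEE Transactions on Information Theory}, 64(12), 2018.
\bibitem[Bellec et~al.(2018)]{BLT} P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46(6B), 2018.
\bibitem[Dey and Xu(2026)]{DX} S.~S. Dey and J.~Xu. Random projection with linear equalities and inequalities. arXiv:2610.09324, 2026.
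\bibitem[Hinrichs and Vyb{\'\i}ral(2011)]{HV} A.~Hinrichs and J.~Vyb{\'\i}ral. Johnson--Lindenstrauss lemma for circulant matrices. \emph{Random Structures \& Algorithms}, 39(3), 2011.
\bibitem[Lacotte and Pilanci(2020)]{LP} J.~Lacotte and M.~Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. arXiv:2012.07054, 2020.
\bibitem[Mai et~al.(2023)]{Mai} T.~Mai, A.~Munteanu, C.~Musco, A.~B. Rao, C.~Schwiegelshohn, and D.~P. Woodruff. Optimal sketching bounds for sparse linear regression. In \emph{AISTATS}, 2023.
\bibitem[Pagh(2011)]{Pagh} R.~Pagh. Compressed matrix multiplication. arXiv:1108.1320, 2011.
\bibitem[Park et~al.(2011)]{Park} J.~Y. Park, H.~L. Yap, C.~J. Rozell, and M.~B. Wakin. Concentration of measure for block diagonal matrices with applications to compressive signal processing. \emph{IEEE Transactions on Signal Processing}, 59(12), 2011.
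\bibitem[Pilanci and Wainwright(2016)]{PW} M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{Journal of Machine Learning Research}, 17(53), 2016.
\bibitem[Price and Woodruff(2011)]{PriceW} E.~Price and D.~P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In \emph{FOCS}, 2011.
\bibitem[Rockafellar(1970)]{Rock} R.~T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. In \emph{Proceedings of Symposia in Pure Mathematics}, volume 18, part 1, 1970.
\bibitem[Rudelson and Vershynin(2013)]{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82), 2013.
\bibitem[Wang et~al.(2016)]{Wang} J.~Wang, J.~D. Lee, M.~Mahdavi, M.~Kolar, and N.~Srebro. Sketching meets random projection in the dual: a provable recovery algorithm for big and high-dimensional data. arXiv:1610.03045, 2016.
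\bibitem[Yang et~al.(2015a)]{DSRR} T.~Yang, L.~Zhang, R.~Jin, and S.~Zhu. Theory of dual-sparse regularized randomized reduction. In \emph{ICML}, 2015a.
\bibitem[Yang et~al.(2015b)]{YZLJ} T.~Yang, L.~Zhang, Q.~Lin, and R.~Jin. Fast sparse least-squares regression with non-asymptotic guarantees. arXiv:1507.05185, 2015b.
\bibitem[Yang and Li(2023)]{YL} Y.~Yang and P.~Li. Sketching for convex and nonconvex regularized least squares with sharp guarantees. arXiv:2311.01806, 2023.
\bibitem[Zhang et~al.(2013)]{DRP} L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang, and S.~Zhu. Recovering the optimal solution by dual random projection. In \emph{COLT}, 2013.
\bibitem[Zhang et~al.(2016)]{ZYJZ} L.~Zhang, T.~Yang, R.~Jin, and Z.-H. Zhou. Sparse learning for large-scale and high-dimensional data: a randomized convex-concave optimization approach. In \emph{Algorithmic Learning Theory}, pages 83--97, 2016. Numbering follows arXiv:1511.03766.
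\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:label}}
Each $\z_l$ will be uniformly distributed over the unit vectors in $\{0,\pm k^{-1/2}\}^\nu$, which gives (i).

\paragraph{The case $H<2000$} Take $N=2$, $\z_2=-\z_1$ and $(\phi_1,\phi_2)=(1,-1)$. Then (ii) is immediate, and $Y=\phi_JT_\iota\z_1+\bxi$. Given $\iota$ and the list, the best test succeeds with probability $\Phi(\|T_\iota\z_1\|_2)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(x)\le1/2+x/\sqrt{2\pi}$ for $x\ge0$, the overall success probability is at most
\[
\frac12+\sqrt{\frac{10^{-5}\cdot2000}{2\pi}}<0.6 .
\]

\paragraph{The case $H\ge2000$} Take $N=\lceil e^{H/44}\rceil$, and draw all vectors and signs independently and uniformly. Given the supports, $k\langle\z_1,\z_2\rangle$ is a sum of at most $k$ independent random signs. Hoeffding's inequality gives $\Pr\{\langle\z_1,\z_2\rangle>1/2\}\le e^{-k/8}$. This event also requires the supports to share at least $k/2$ positions, which has probability at most $2^k(k/\nu)^{k/2}$. Its probability is therefore at most $e^{-k\Lambda}$, where $\Lambda=\max\{\frac18,\frac12\log\frac{\nu}{4k}\}$. Now
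\[
\log\frac{e\nu}{k}=\log\frac{\nu}{4k}+\log(4e)\le22\Lambda .
\]
So (ii) fails with probability at most $(N-1)e^{-H/22}\le e^{-H/44}<0.01$.

For (iii), put $Z=(\iota,\z_1,\ldots,\z_N)$ and $\pi_l=\Pr\{J=l\mid Y,Z\}$. The conditional mutual information is at most the average Kullback--Leibler divergence from the law of $Y$ given $(J,Z)$ to the standard Gaussian, that is,
\[
\mathrm I(J;Y\mid Z)\le\tfrac12\E\|T_\iota\z_J\|_2^2\le\tfrac12\cdot10^{-5}H .
\]
Fano's inequality then gives
\[
\E\max_l\pi_l\le\frac{\mathrm I(J;Y\mid Z)+\log2}{\log N}\le22\cdot10^{-5}+\frac{44\log2}{2000}<0.04 .
\]
The signs are independent of $(J,Y,Z)$, so revealing them leaves the posterior of $J$ unchanged. The best prediction of $\phi_J$ therefore succeeds with probability
\[
\frac12+\frac12\E\Big|\sum_l\pi_l\phi_l\Big|\le\frac12+\frac12\Big(\E\sum_l\pi_l^2\Big)^{1/2}\le\frac12+\frac12\Big(\E\max_l\pi_l\Big)^{1/2}\le0.6 .
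\]

\section{Proof of Lemma~\ref{lem:vertex}}
It suffices to check that each of the two proposed points is a best response to the other.

In (a), $t_*=\sigma\theta_*/\alpha$ minimizes $\frac\alpha2t^2-\sigma t\theta_*$. The dual best response minimizes $\frac\beta2(\|\y\|_2^2+\theta^2)+\x_0^\top B\y+\sigma t_*\theta$ over $\Delta$. The gradient of this function at $(\y_*,\theta_*)$ is
\[
\left(\mu\z_J+B^\top\x_0,\ \ \mu\Big(1+\frac{\sigma^2}{\alpha\beta}\Big)\phi_J\right).
\]
For $l\ne J$, its inner product with $(\z_l-\z_J,\phi_l-\phi_J)$ is at least $-2\mu+6\mu-4\mu=0$, because $\sigma^2\le\alpha\beta$. These directions generate all feasible directions at $(\y_*,\theta_*)$, so that point is optimal.

In (b), $\theta_*=-\sigma t_*/\beta$ minimizes $\frac\beta2\theta^2+\sigma t_*\theta$. The gradient of the primal objective at $(\x_*,t_*)$ is
\[
\left(\mu\z_J-B\y_0,\ \ \mu\Big(1+\frac{\sigma^2}{\alpha\beta}\Big)\phi_J\right),
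\]
and the same computation shows that $(\x_*,t_*)$ is optimal over $\Omega$.

\end{document}
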